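# Uniform low-rank tensor completion using sequentially optimal modal projections with gradual rank increase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for iterative hard thresholding are usually uniform: one measurement operator serves all low-rank tensors. They rest on a restricted isometry property, which entry sampling lacks. We develop a uniform theory for completing incoherent $N\times\cdots\times N$ tensors of fixed order $P\ge3$, with constants polynomial in multilinear rank and coherence. We first show that $O(N^2)$ random entries give a restricted isometry, in a slicewise norm, on all differences of such tensors. No sampling pattern of smaller order identifies them all. We then prove that the SeMPIHT algorithm, with a threshold-driven gradual rank increase and step size equal to the inverse sampling rate, recovers all of them from one set of $O(N^{P-1})$ random entries. This is optimal in $N$ for $P=3$. Convergence is linear, entrywise, stable under bounded errors, and independent of the condition number. For $P\ge4$, a two-sweep variant needs $O(N^{P/2}\sqrt{\log N})$ entries. Finally, for every fixed sampling rate below $1/2$, we give incoherent third-order tensors on which SeMPIHT diverges exponentially when it is started from zero with the same step size and the true rank.

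**Key words.** tensor completion, multilinear rank, restricted isometry, iterative hard thresholding, gradual rank increase

**AMS subject classifications.** 15A69, 15A83, 90C26

## 1. Introduction

We consider the recovery of a tensor $X^\star\in\mathbb R^{N\times\cdots\times N}$ of order $P\ge3$ and low multilinear rank (mrank) from a subset $\Omega$ of its entries. This problem is called *tensor completion* (TC). Unless stated otherwise, each entry belongs to $\Omega$ independently with probability $\rho$, and $M\triangleq\rho N^P$. The data are the values on $\Omega$ of
$$Y=X^\star+W,$$
where $W$ accounts for noise and modeling error. We put $\chi\triangleq\rho^{-1}\mathbf 1_\Omega$ and $\xi\triangleq\chi-1$, and denote the entrywise product by $\circ$. Except in Appendix C, the constants $C,c>0$ depend only on $P$ and may change between occurrences.

Goulart and Favier [5] ask for an efficient algorithm that recovers any low-mrank tensor from few measurements. Their algorithm, SeMPIHT, alternates gradient steps with sequentially optimal modal projections (SeMP), also known as the sequentially truncated HOSVD [15]. Their guarantee is *uniform*: once the measurement operator has a small restricted isometry constant, every low-mrank tensor is recovered, however ill-conditioned.

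They point out that this theory excludes TC, and they leave open the minimum number of entries that TC requires. Their experiments raise a second question. On tensors with decaying modal spectra, completion at a fixed mrank fails, whereas *gradual rank increase* (GRI), also used in [11], succeeds. We address both questions in the uniform sense.

### 1.1. Overview of the state of the art

The exact recovery guarantees for random sampling that we know of fix the tensor before drawing $\Omega$. A generic tensor of bounded CP rank is identified by about $N\log N$ entries [6]. Polynomial-time methods for incoherent low-mrank tensors use $N^{3/2}$ entries for $P=3$, up to logarithms and powers of the rank, coherence, and condition number [13, 18, 19]. For general $P$, spectral and sum-of-squares methods give approximate recovery from about $N^{P/2}$ entries, an exponent believed necessary for efficient algorithms [1, 12]. These results do not cover a tensor that depends on $\Omega$.

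Uniform *approximate* recovery follows from discrepancy bounds, for matrices [8] and for tensors [7]. The error bounds in these works do not vanish for noiseless data. Uniform exact matrix completion is obtained in [2] under an additional strong incoherence assumption. Under ordinary incoherence it needs a constant fraction of all entries [20]. A restricted isometry for incoherent matrices appears in [9], but it does not extend to their differences, which may be concentrated on one row.

For matrices, Jain and Netrapalli [10] removed the condition number by increasing the rank in stages and tracking the entrywise error, with fresh samples at each step. A recent multiscale method is given in [3]. We take this strategy from [10].

### 1.2. Contributions and paper organization

A slice of a tensor of order $P\ge3$ has $N^{P-1}$ entries but, at bounded mrank, only $O(N)$ parameters. A sparse sample can therefore control all slices of all low-mrank tensors at once. Rows of a matrix offer no such possibility.

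In section 2, this observation gives a restricted isometry property and shows that uniform TC takes $\Theta(N^2)$ entries at every order $P\ge3$. Section 3 proves uniform recovery by SeMPIHT with GRI, reusing the same entries at every iteration, and gives a variant for $P\ge4$. To our knowledge, these are the first uniform exact recovery guarantees for randomly sampled tensors under ordinary incoherence. Section 4 shows that the same iteration can diverge without GRI. Section 5 concludes, and the longer proofs are in the appendices.

## 2. Restricted isometry of sampling operators

Inner products are averages, so $\|\cdot\|$ is the root mean square of the entries. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_F$ for the usual Frobenius norm.

A matrix acts by $(Ag)(i)=\operatorname{avg}_yA(i,y)g(y)$. Its adjoint $A^*$, operator norm $\|A\|_{\rm op}$, and singular values refer to this convention. Thus the singular values of the mode-$p$ unfolding $X_{\langle p\rangle}$ are the usual ones divided by $N^{P/2}$. We set
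$$\|A\|_{\rm row}\triangleq\max_i\|A(i,\cdot)\|=\max_{\|g\|=1}\|Ag\|_\infty .$$

A *section* is obtained by fixing some indices, and a *slice* by fixing exactly one. Given orthogonal projectors $\Pi_p$ acting on the modes, $\Pi$ denotes their product, and $\Pi_{<p},\Pi_{>p},\Pi_{\ne p}$ denote partial products.

**Definition 1.** Let $\nu\ge2$ be an integer. A subspace $U$ is *$\nu$-incoherent* if $\|u\|_\infty\le\sqrt\nu\|u\|$ for all $u\in U$. The class $\mathcal K_\nu$ consists of the tensors whose $P$ unfoldings have $\nu$-incoherent column spaces.

Equivalently, an orthonormal basis satisfies $\sum_au_a(i)^2\le\nu$ for all $i$. Hence $\dim U\le\nu$, and a tensor product of $k$ such spaces is $\nu^k$-incoherent. A tensor of mrank $(R,\dots,R)$ and standard coherence $\mu$ belongs to $\mathcal K_{\lceil\mu R\rceil}$. No condition is placed on singular values. We repeatedly use
$$\|A\|_{\rm row}\le\sqrt\nu\,\|A\|_{\rm op}\le\sqrt\nu\,\|A\|\quad\text{if the column space of $A$ is $\nu$-incoherent.}\tag{1}$$

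Define the *slice norm* and its sampled counterpart by
$$\|D\|_S\triangleq\max_p\|D_{\langle p\rangle}\|_{\rm row},\qquad \|D\|_\Omega\triangleq\|\sqrt\chi\circ D\|_S .$$
A difference of incoherent tensors may be supported on a single slice. The next lemma shows that it cannot concentrate much further.

**Lemma 2.** *If $X,X'\in\mathcal K_\nu$, then $\|X-X'\|_\infty\le3P\nu^{P/2}\|X-X'\|_S$.*

*Proof.* Put $D=X-X'$, and let $\Pi_p$ project onto the mode-$p$ subspace of $X'$. Then
$$D=\Pi D+\sum_p\Pi_{<p}(I-\Pi_p)D .$$
The entries of the first term are at most $\nu^{P/2}\|D\|$ in magnitude. By (1), the mode-$p$ slices of the $p$th summand have norm at most $2\sqrt\nu\|D\|_S$. Since $(I-\Pi_p)D=(I-\Pi_p)X$, these slices lie in the product of the subspaces of $X'$ for modes below $p$ and those of $X$ for modes above $p$. That product is $\nu^{P-1}$-incoherent. Adding the bounds proves the claim. ∎

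**Theorem 3 (restricted isometry for TC).** *Let $P\ge3$, $0<\delta<1$, and $M\ge C\delta^{-2}\nu^{6P}N^2$. With probability at least $1-e^{-N}$, all $X,X'\in\mathcal K_\nu$ satisfy*
$$(1-\delta)\|X-X'\|_S^2\le\|X-X'\|_\Omega^2\le(1+\delta)\|X-X'\|_S^2 .$$
*In particular, distinct members of $\mathcal K_\nu$ differ on $\Omega$.*

*Proof.* See Appendix A. ∎

Both the factor $N^2$ and a polynomial dependence on $\nu$ are necessary.

**Proposition 4.** *Let $N\ge\nu$, and let $\Omega$ be any set with $|\Omega|\le\frac12(\nu/2)^{P-2}N^2$. Then two distinct rank-one members of $\mathcal K_\nu$ agree on $\Omega$.*

*Proof.* Some mode-1 slice, with index $i$, contains at most $|\Omega|/N$ samples. Choose index sets $A_3,\dots,A_P$ of size $\lceil N/\nu\rceil\le2N/\nu$ at random. On average, at most $N/2$ samples of this slice have their last $P-2$ indices in these sets. Fix a choice with at most $N/2$ such samples, and let $A_2$ be the set of mode-2 indices that none of them uses. Then $|A_2|\ge N/2$. Take $\mathbf 1\otimes\mathbf 1_{A_2}\otimes\cdots\otimes\mathbf 1_{A_P}$ and the tensor obtained by negating its $i$th slice. ∎

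For $P=2$, the same argument requires more than half of all entries. For $P\ge3$ and bounded $\nu$, a fraction of order $N^{2-P}$ is necessary and sufficient.

## 3. The SeMPIHT algorithm with gradual rank increase

### 3.1. Description of the algorithm

With step size $1/\rho$, the SeMPIHT iteration reads
$$X_k=\mathcal S_{\mathbf r_k}\big(X_{k-1}+\chi\circ(Y-X_{k-1})\big).\tag{2}$$
Here $\mathcal S_{\mathbf r}$ truncates the SVDs of the unfoldings, one mode after another, at the ranks in $\mathbf r$. We implement GRI by letting a decreasing threshold select $\mathbf r_k$.

> **Algorithm 1.** SeMPIHT with threshold-driven GRI.
>
> **Inputs:** the samples, $\rho$, $\nu$, and any number $\tau_0>0$ with $\tau_0\ge\|X^\star\|$.
>
> Set $X_0=0$. For $k=1,2,\dots$:
>
> (i) Set $\tau_k=\tau_{k-1}/(2P\sqrt\nu)$, $B=\chi\circ(Y-X_{k-1})$, and $V=X_{k-1}+B$.
>
> (ii) For $p=1,\dots,P$, let $\hat\Pi_p$ project onto the left singular vectors of $(\hat\Pi_{<p}V)_{\langle p\rangle}$ whose singular values exceed $\tau_k$.
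>
> (iii) Set $X_k=\hat\Pi V$.

This is exactly (2), with $\mathbf r_k=(\operatorname{rank}\hat\Pi_1,\dots,\operatorname{rank}\hat\Pi_P)$.

### 3.2. Theoretical recovery results

**Theorem 5.** *Let $P\ge3$ and $M\ge C\nu^{5P}N^{P-1}$. With probability at least $1-e^{-N}$, the following holds simultaneously for all $X^\star\in\mathcal K_\nu$, all $w\ge0$, and all $W$ with $\|W\|_\infty\le w$. As long as $\tau_k\ge C\nu^{4P}w$, the iterates of Algorithm 1 satisfy*
$$X_k\in\mathcal K_{2\nu},\qquad\|X_k-X^\star\|_\infty\le C\nu^{P/2+1}\tau_k,\tag{3}$$
*and, componentwise, $\mathbf r_1\le\cdots\le\mathbf r_k\le\operatorname{mrank}(X^\star)$.*

*If $w=0$, the iterates converge linearly to $X^\star$, and $\mathbf r_k$ eventually equals its mrank. If $w>0$, stopping at the last such $k$, or at $k=0$ if there is none, gives $\|X_k-X^\star\|_\infty\le C\nu^{5P}w$.*

*Proof.* See Appendix A. ∎

Together with Proposition 4, this gives the following.

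**Corollary 6.** *For $P=3$ and fixed $\nu$, Algorithm 1 recovers all of $\mathcal K_\nu$ from one set of $O(N^2)$ noiseless random entries, with high probability. No method, with any fixed sampling pattern, does so from $o(N^2)$ entries.*

The error $W$ may depend on $\Omega$, and it may be the discarded tail of a full-mrank tensor. Given a bound $w$ on the entrywise distance from such a tensor to a member of $\mathcal K_\nu$, the algorithm attains that accuracy up to a factor independent of $N$.

### 3.3. A variant for higher orders

For $P\ge4$, we lower the sampling bound by using two sweeps. The first uses diagonal deletion, as in [12, 19]. The second is a step of higher-order orthogonal iteration, which restores entrywise accuracy.

> **Algorithm 2.** Replace step (ii) of Algorithm 1 by the following.
>
> (a) For each $p$, take the unit-norm eigenvectors of $V_{\langle p\rangle}V_{\langle p\rangle}^*-\operatorname{diag}(B_{\langle p\rangle}B_{\langle p\rangle}^*)$ with eigenvalues above $\tau_k^2$. Clip their entries to $[-2\sqrt\nu,2\sqrt\nu]$, and let $\tilde\Pi_p$ project onto the span of the clipped vectors.
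>
> (b) For each $p$, let $\hat\Pi_p$ project onto the left singular vectors of $(\tilde\Pi_{\ne p}V)_{\langle p\rangle}$ whose singular values exceed $\tau_k$.

**Theorem 7.** *Let $P\ge4$ and $C\nu^CN^{P/2}\sqrt{\log N}\le M\le N^{P-3/2}$. With probability at least $1-1/N$, simultaneously for all $X^\star\in\mathcal K_\nu$ and all $W$, the iterates of Algorithm 2 satisfy (3) as long as $\tau_k\ge C\nu^C\|W\|_\infty$.*

*Proof.* See Appendix B. ∎

The upper bound on $M$ can be met by discarding samples at random. For $P=4$ and fixed $\nu$, the result is within a factor $O(\sqrt{\log N})$ of Proposition 4. For larger $P$, it has the exponent conjectured to be optimal for efficient recovery of even a single tensor.

## 4. Effect of gradual rank increase

Knowing the true mrank is no substitute for GRI.

**Theorem 8.** *Let $P=3$, fix $\rho\in(0,1/2)$, and put $\lambda=(1-\rho)/\rho>1$. There is $L=L(\rho)$ such that, with $u=(L,1,\dots,1)$, the following holds with probability tending to one as $N\to\infty$. For every $X^\star$ with $\|X^\star-u\otimes u\otimes\mathbf 1\|_F\le1$, iteration (2) with $W=0$, $X_0=0$, and $\mathbf r_k\equiv(2,2,2)$ satisfies*
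$$\|X_k-X^\star\|_F\ge\lambda^k\sqrt N\qquad\text{for all }k\ge1 .$$

*Proof.* See Appendix C. ∎

For example, let $s$ have alternating entries $\pm1$ and take
$$X^\star=u\otimes u\otimes\mathbf 1+N^{-3/2}\,s\otimes s\otimes s .$$
For large $N$, this tensor has mrank exactly $(2,2,2)$ and lies in $\mathcal K_\nu$ with $\nu=\lceil2L^2+2\rceil$. Theorems 5 and 8 both apply. With the same samples, step size, and starting point, SeMPIHT converges linearly under GRI and diverges exponentially at the true mrank.

The proof identifies the cause. A rank component that is made available too early locks onto the sampling noise along one fiber. Each gradient step then amplifies the error on that fiber by $\lambda$.

## 5. Conclusions

Entry sampling of incoherent tensors admits a uniform recovery theory, with a threshold of order $N^2$. SeMPIHT with GRI attains this order for third-order tensors, whatever their conditioning, while its fixed-mrank version can diverge.

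Our powers of $\nu$ are large and have not been optimized. Theorems 5 and 8 concern the step size $1/\rho$ and do not cover the adaptive rules of [5]. For $P>4$, a gap remains between Theorems 3 and 7, as it does in the completion of a single tensor.

## Appendix A. Proofs of Theorems 3 and 5

We first give four lemmas. An *atom* is a tensor product of vectors with entries in $[-1,1]$. Let $\|D\|_{\rm at}$ be the least value of $\sum|c_j|$ over expansions $D=\sum c_jT_j$ into atoms, and let $\|E\|_\square=\max_T|\langle E,T\rangle|$ be the dual norm. The use of such a pair in completion goes back to [4, 7, 8]. The norm $\|\cdot\|_{\rm at}$ dominates $\|\cdot\|_\infty$, is submultiplicative under $\circ$, and does not increase on passing to a section.

**Lemma 9.** *(a) If all mrank components of $D$ are at most $m$, then $\|D\|_{\rm at}\le m^{P-1}\|D\|_\infty$.*

*(b) If $g$ lies in a tensor product of $k$ subspaces that are $\nu'$-incoherent and have dimension at most $\nu$, then $\|g\|_{\rm at}\le(\nu\nu')^{k/2}\|g\|$.*

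*Proof.* (a) In a basis matrix of a modal subspace, select rows $i_a$ forming a square submatrix of maximal absolute determinant. By Cramer's rule, each $u$ in the subspace equals $\sum_au(i_a)\ell_a$, with fixed vectors $\ell_a$ satisfying $\|\ell_a\|_\infty\le1$. Apply this in $P-1$ modes.

(b) Expand $g$ in an orthonormal product basis and apply the Cauchy–Schwarz inequality to its at most $\nu^k$ coefficients. ∎

**Lemma 10.** *Let $0<\delta<1$. Each of the following holds with probability at least $1-e^{-N}$.*

*(a) If $M\ge C\delta^{-2}N^2$, every slice of $\xi$ has $\square$-norm at most $\delta$.*

*(b) If $\rho N\ge C\delta^{-2}$, the same is true of every section with at least two free indices. Moreover, for every mode-1 index $i$, the order-$P$ tensor $K_i(j,y)=\xi(i,y)\xi(j,y)$ satisfies $\|K_i\|_\square\le\delta^2$.*

*Proof.* On a section with $k$ free indices, it suffices to test the at most $2^{kN}$ atoms made of sign vectors. By Bernstein's inequality, each test fails with probability at most $2\exp(-\delta^2\rho N^k/3)$. A union bound gives (a) and the first claim of (b).

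Next, condition on a slice $i$ over which $\chi$ has average at most $2$, as the first claim ensures. Since $\xi^2\le\chi/\rho+1$, we have $\operatorname{avg}_y\xi(i,y)^2\le3/\rho$. The terms with $j=i$ thus contribute at most $3/(\rho N)\le\delta^2/2$ to $\langle K_i,T\rangle$.

The other terms are independent and centered. They are bounded by $1/(\rho^2N^P)$ and have total variance at most $3/(\rho^2N^P)$. Their sum exceeds $\delta^2/2$ in magnitude with probability at most $2\exp(-c\delta^4\rho^2N^P)$. As $P\ge3$ gives $\rho^2N^P\ge(\rho N)^2N$, a union bound over $T$ and $i$ applies. ∎

The next lemma treats one truncation. It requires no gap between singular values.

**Lemma 11.** *Let $A=Z+F$, where $Z$ has a $\nu$-incoherent column space. Suppose that, for some $\varepsilon\le\tau/10$,*
$$\|Fg\|_\infty\le\varepsilon\|g\|\ \text{ on the row space of }Z,\qquad\|FF^*f\|_\infty\le\varepsilon^2\|f\|_\infty\ \text{ for all }f.\tag{4}$$
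*Let $\hat\Pi$ project onto the span $\hat U$ of the left singular vectors of $A$ with singular values above $\tau$. Then $\|F\|_{\rm op}\le\varepsilon$, $\dim\hat U\le\operatorname{rank}Z$, $\hat U$ is $2\nu$-incoherent, and*
$$\|(I-\hat\Pi)Z\|\le1.1\sqrt\nu\,\tau,\qquad\|\hat\Pi A-Z\|_{\rm row}\le2\sqrt\nu\,\tau.\tag{5}$$

*Proof.* Applying (4) to a leading eigenvector of $FF^*$ gives $\|F\|_{\rm op}\le\varepsilon$. Weyl's inequality then bounds $\dim\hat U$. Also $\|(I-\hat\Pi)Z\|_{\rm op}\le1.1\tau$, which yields the first bound in (5) because $\operatorname{rank}Z\le\nu$.

Let $m$ be the maximum of $\|u\|_\infty$ over $u\in\hat U$ with $\|u\|\le1$. Let $Q$ project onto the retained right singular vectors. Every $v$ in the range of $Q$ can be written as $A^*u'$, with $u'\in\hat U$ and $\|u'\|\le\|v\|/\tau$. Then $\|Z^*u'\|\le1.1\|v\|$, so
$$\|Fv\|_\infty\le\|FZ^*u'\|_\infty+\|FF^*u'\|_\infty\le\varepsilon(1.1+0.1m)\|v\|.\tag{6}$$

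Every unit vector $u\in\hat U$ equals $Zv+Fv$ for such a $v$ with $\|v\|\le1/\tau$, and then $\|Zv\|\le1.1$. Therefore $m\le1.1\sqrt\nu+0.11+0.01m$, which gives $m\le\sqrt{2\nu}$.

Finally, $\hat\Pi A-Z=FQ-Z(I-Q)$. By (6), the first term has row norm at most $0.2\sqrt\nu\tau$. The second has operator norm at most $1.1\tau$, and (1) applies to it. ∎

**Lemma 12.** *Let $V=X^\star+E$ with $X^\star\in\mathcal K_\nu$. Assume that*

*(i) every section of $E$ with at least two free indices has $\square$-norm at most $\eta$;*

*(ii) $\|E_{\langle1\rangle}E_{\langle1\rangle}^*f\|_\infty\le\eta^2\|f\|_\infty$ for all $f$.*

*Apply step (ii) of Algorithm 1 with a threshold $\tau\ge10(2\nu)^{P-1}\eta$. Then $\hat\Pi V\in\mathcal K_{2\nu}$ and $\|\hat\Pi V-X^\star\|_S\le2P\nu\tau$. Furthermore,*
$$\sigma_j(X^\star_{\langle p\rangle})>1.1P\sqrt\nu\,\tau\ \Longrightarrow\ \operatorname{rank}\hat\Pi_p\ge j\ \Longrightarrow\ \sigma_j(X^\star_{\langle p\rangle})>0.9\tau.\tag{7}$$

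*Proof.* We show by induction on $p$ that Lemma 11 applies to
$$Z=(\hat\Pi_{<p}X^\star)_{\langle p\rangle},\qquad F=(\hat\Pi_{<p}E)_{\langle p\rangle},\qquad\varepsilon=(2\nu)^{P-1}\eta .$$
By the induction hypothesis, the earlier subspaces are $2\nu$-incoherent and have dimension at most $\nu$. If $g$ is in the row space of $Z$, then $Fg=E_{\langle p\rangle}g$, and Lemma 9(b) gives $\|g\|_{\rm at}\le(2\nu)^{P-1}\|g\|$. So (i) implies the first condition in (4).

For $p=1$, the second condition follows from (ii). For $p\ge2$, let $x$ and $z$ collect the indices before and after mode $p$. Let $b$ range over an orthonormal product basis of the product of the earlier subspaces. Then
$$(FF^*f)(i)=\sum_b\operatorname{avg}_{x,z}E(x,i,z)\,b(x)h_b(z),\qquad h_b(z)=\operatorname{avg}_{x,j}E(x,j,z)\,b(x)f(j).$$
By (i), $\|h_b\|_\infty\le\eta\|b\|_\infty\|f\|_\infty$.

If $p<P$, fix all but one index of $z$ in the outer average. At least two indices remain free, and $b\,h_b$ is a product function of them, so (i) applies again. If $p=P$, it applies directly, since $x$ has at least two indices. Hence
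$$\|FF^*f\|_\infty\le\eta^2\sum_b\|b\|_\infty^2\|f\|_\infty\le\varepsilon^2\|f\|_\infty ,$$
which completes the induction.

Summing the first bound in (5) gives $\|X^\star-\hat\Pi_{<p}X^\star\|\le1.1(p-1)\sqrt\nu\tau$. Projections do not increase singular values, so Weyl's inequality proves (7). Likewise,
$$\|X^\star-\hat\Pi_{\ne p}X^\star\|\le\|X^\star-\hat\Pi X^\star\|\le1.1P\sqrt\nu\,\tau .$$
Now write
$$\hat\Pi V-X^\star=\hat\Pi_{>p}\big(\hat\Pi_p\hat\Pi_{<p}V-\hat\Pi_{<p}X^\star\big)+\big(\hat\Pi_{\ne p}X^\star-X^\star\big).$$
By (5) and (1), the mode-$p$ row norms of the two terms are at most $2\sqrt\nu\tau$ and $1.1P\nu\tau$. Their sum is at most $2P\nu\tau$. ∎

*Proof of Theorem 3.* For $D=X-X'$, Lemmas 2 and 9 give $\|D\circ D\|_{\rm at}\le C\nu^{3P-2}\|D\|_S^2$. Apply Lemma 10(a) with $c\delta\nu^{2-3P}$ in place of $\delta$. On each slice, the averages of $\chi\circ D\circ D$ and $D\circ D$ then differ by at most $\delta\|D\|_S^2$. Take the maximum over slices. ∎

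*Proof of Theorem 5.* We work on the event of Lemma 10(b) with $\delta=c\nu^{-(5P-1)/2}$. This event depends only on $\Omega$.

Put $K=6P^2\nu(2\nu)^{P/2}$. We prove by induction that $\|X_k-X^\star\|_\infty\le K\tau_k$ and $\operatorname{mrank}(X_k)\le\operatorname{mrank}(X^\star)$. Both hold for $k=0$, because $\|X^\star\|_\infty\le\nu^{P/2}\tau_0$.

At iteration $k$, let $D=X^\star-X_{k-1}$. Then
$$V=X^\star+E,\qquad E=\xi\circ D+\chi\circ W,\qquad\|D\|_{\rm at}\le a\triangleq(2\nu)^{P-1}K\tau_{k-1}.\tag{8}$$
Here $a=C\nu^{(3P+1)/2}\tau_k$, so the assumption on $\tau_k$ ensures $w\le\delta^2a$.

We check the hypotheses of Lemma 12 with $\eta=6\delta a$. The sections in (i) have $\square$-norm at most $\delta a+2w\le\eta$.

For (ii), expand $E_{\langle1\rangle}E_{\langle1\rangle}^*f$ using (8). At index $i$, the term without $W$ is
$$\operatorname{avg}_{j,y}K_i(j,y)D(i,y)D(j,y)f(j),$$
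whose magnitude is at most $\delta^2a^2\|f\|_\infty$. For the other terms, note that $|\xi|$ and $\chi$ are at most $2+\xi$, and that
$$\operatorname{avg}_{j,y}(2+\xi(i,y))(2+\xi(j,y))\le4+4\delta+\delta^2\le9 .$$
They therefore contribute at most $9(2aw+w^2)\|f\|_\infty\le27\delta^2a^2\|f\|_\infty$. This proves (ii).

Our choice of $\delta$ gives $10(2\nu)^{P-1}\eta\le\tau_k$. Lemma 12, followed by Lemma 2 in $\mathcal K_{2\nu}$, yields $\|X_k-X^\star\|_\infty\le K\tau_k$. By (7), $\mathbf r_k\le\operatorname{mrank}(X^\star)$. The induction is complete.

Since $0.9\tau_k=1.8P\sqrt\nu\,\tau_{k+1}$, (7) also shows that the ranks never decrease. If $w=0$, then $\tau_k\to0$, and (7) shows that they reach the true mrank. If $w>0$, the stopping index has $\tau_k\le C\nu^{4P+1/2}w$, so $K\tau_k\le C\nu^{5P}w$. ∎

## Appendix B. Proof of Theorem 7

Fix a mode and regard all tensors as unfolded along it. Define
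$$J(i,j,y)=\mathbf 1_{i\ne j}\,\chi(i,y)\chi(j,y),\qquad\Gamma(i,j)=\operatorname{avg}_yJ(i,j,y).$$
We view $J$ as a tensor of order $P+1$, and write $1$ for an all-ones array.

**Lemma 13.** *Let $4N^{-1/2}\le\gamma<1$, $\rho N\le N^{-1/2}$, and $\rho^2N^P\ge C\gamma^{-2}\log N$. With probability at least $1-N^{-2}$, we have $\|J-1\|_\square\le\gamma$ and $\|\Gamma-1\|_{\rm op}\le\gamma$.*

*Proof.* Except with probability $N^{P-1}(\rho N)^{4P}\le N^{-P-1}$, each column $y$ has at most $4P$ samples. We may therefore set $J$ to zero on columns having more. The columns remain independent, and the mean of $J$ becomes $q\mathbf 1_{i\ne j}$ with $1-\rho N\le q\le1$. In both norms, the mean is within $\rho N+1/N\le\gamma/2$ of $1$.

Let $T_y=\rho^2J(\cdot,\cdot,y)$, an ordinary matrix with at most $16P^2$ nonzero entries, all equal to one. It is nonzero with probability at most $(\rho N)^2$. By Bernstein's inequality, the pairing of $J$ with a fixed sign atom deviates from its mean by more than $\gamma/2$ with probability at most $2\exp(-c\gamma^2\rho^2N^{P+1})$. A union bound over the $2^{(P+1)N}$ sign atoms proves the first claim.

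In ordinary matrix notation, $T_y$ has spectral norm at most $4P$. Any given row is nonzero with probability at most $\rho^2N$, so $\mathbb E\,T_y^2\preceq16P^2\rho^2N\,I$. By the matrix Bernstein inequality [14], $\sum_yT_y$ deviates from its mean by more than $\gamma\rho^2N^P/2$ with probability at most $2N\exp(-c\gamma^2\rho^2N^P)$. Rescaling proves the second claim. ∎

*Proof of Theorem 7.* Take $\delta=c\nu^{-3P}$ and $\gamma=\delta^6$. For a large enough constant in the theorem, Lemma 13 applies in all modes, and Lemma 10(a) applies with accuracy $\gamma$. We work on these events.

We repeat the induction used for Theorem 5, with a larger $K=C\nu^{P/2+1}$. Thus (8) holds and $w\le\delta^2a$. Write $\tau=\tau_k$ and $\eta=6\delta a$. For small enough $c$,
$$\varepsilon\triangleq(5\nu^3)^{(P-1)/2}\eta\le\tau/(20\nu).$$
By Lemma 2, it suffices to show that $X_k\in\mathcal K_{2\nu}$, that its mrank is at most that of $X^\star$, and that $\|X_k-X^\star\|_S\le C\nu\tau$ with $C$ independent of $K$.

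*Step 1: the perturbation.* Each slice of $E$ has $\square$-norm at most $\gamma a+2w\le3\delta^2a\le\eta$. We claim that
$$\|EE^*-\operatorname{diag}(BB^*)\|_{\rm op}\le\eta^2.\tag{9}$$
Since $E=B-D$ and $B=\chi\circ(D+W)$, this matrix equals $H+H'-ED^*-DE^*$, where
$$H(i,j)=\operatorname{avg}_y(J(i,j,y)-1)D(i,y)D(j,y),\qquad|H'|\le(2aw+w^2)\Gamma .$$
Hence $\|H'\|_{\rm op}\le6\delta^2a^2$. The entries of $ED^*$, and so its operator norm, are at most $3\delta^2a^2$ in magnitude.

To bound $H$, split a unit vector as $f=f_0+f_1$, where $f_1$ holds the entries of magnitude above $\delta^{-2}$. Then $\operatorname{avg}|f_1|\le\delta^2$. Using Lemma 13 and $|H|\le a^2(\Gamma+1)$,
$$|\langle f,Hf\rangle|\le\gamma a^2\delta^{-4}+2a^2\big\langle|f_1|,(\Gamma+1)|f|\big\rangle\le a^2(\delta^2+4\delta^2+2\gamma)\le7\delta^2a^2 .$$
These bounds add up to $19\delta^2a^2$, which proves (9).

*Step 2: the first sweep.* Let $Q$ project onto the row space of $X^\star$. Lemma 9(b) gives $\|EQ\|_{\rm op}\le\varepsilon$. Put $A=X^\star+EQ$. By (9), the matrix in step (a) equals $AA^*+\Delta$ with $\|\Delta\|_{\rm op}\le2\varepsilon^2$. Since $\operatorname{rank}A\le\nu$, at most $\nu$ eigenvectors are kept.

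A kept eigenpair $(\sigma^2,u)$ satisfies $\|A^*u\|\le1.01\sigma$ and
$$u=\sigma^{-2}\big(X^\star A^*u+EQA^*u+\Delta u\big).$$
So $u$ is within $1.2\varepsilon/\sigma$ of a vector in the column space of $X^\star$, whose entries lie in $[-2\sqrt\nu,2\sqrt\nu]$. Clipping is the nearest-point map onto this cube. It therefore moves $u$ by at most $1.2\varepsilon/\sigma$.

Let $\bar\Pi$ project onto the kept eigenvectors, and let $T$ be the linear map sending them to their clipped versions. On their span, $\|T-I\|_{\rm op}\le0.06$. The clipped vectors have entries at most $2\sqrt\nu$ in magnitude, so their span is $5\nu^2$-incoherent. Also $\|(I-\bar\Pi)A\|_{\rm op}^2\le\tau^2+2\varepsilon^2$, whence
$$\|X^\star-T\bar\Pi A\|_{\rm op}\le\varepsilon+1.01\tau+1.3\nu\varepsilon\le2\tau .$$
It follows that $\|(I-\tilde\Pi_p)X^\star\|\le2\sqrt\nu\tau$ in every mode, and so
$$\|X^\star-\tilde\Pi_{\ne p}X^\star\|\le2P\sqrt\nu\,\tau.\tag{10}$$

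*Step 3: the second sweep.* Unfold $Z=\tilde\Pi_{\ne p}X^\star$ and $F=\tilde\Pi_{\ne p}E$ along mode $p$. Lemma 9(b) gives $\|F\|_{\rm row}\le\varepsilon$, which implies both conditions in (4). Lemma 11 then gives the required incoherence and rank bounds. Moreover,
$$(I-\hat\Pi_p)X^\star=\big(Z-\hat\Pi_p(Z+F)\big)+\hat\Pi_pF+(X^\star-Z)-\hat\Pi_p(X^\star-Z).$$
By (1), (5), and (10), this tensor has norm at most $C\sqrt\nu\tau$ and mode-$p$ row norm at most $C\nu\tau$. Finally,
$$X_k-X^\star=\hat\Pi E+\hat\Pi_{\ne p}(\hat\Pi_p-I)X^\star+(\hat\Pi_{\ne p}X^\star-X^\star).$$
The mode-$p$ row norm of the first term is at most $\sqrt{2\nu}\,\varepsilon$, by Lemma 9(b) and (1). That of the second is at most $C\nu\tau$. The third term has norm at most $C\sqrt\nu\tau$, so (1) bounds its row norm by $C\nu\tau$. ∎

## Appendix C. Proof of Theorem 8

In this appendix, **all norms and matrix products are the ordinary, unnormalized ones**. Constants depend on $\rho$ but not on $L$, $N$, or $k$. We take $L$ large first, and then $N$ large. Put $\mathbf r=(2,2,2)$.

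We use the following expansion of the truncated SVD [17]. Let a matrix $Z$ have rank $R$ and least nonzero singular value $\sigma$, and let $\|E\|_F\le\sigma/4$. Then the best rank-$R$ approximation of $Z+E$ is $Z+\mathcal PE+O(\|E\|_F^2/\sigma)$ in Frobenius norm, with an absolute constant. Here $\mathcal P$ is the orthogonal projector onto the tangent space at $Z$ of the rank-$R$ matrices.

**Lemma 14.** *Let $Z$ have mrank $\mathbf r$ and nonzero modal singular values at least $\sigma$. Let $\mathcal P_Z$ be the orthogonal projector onto the tangent space at $Z$ of the manifold of mrank-$\mathbf r$ tensors. If $\|E\|_F\le\sigma/16$, then*
$$\|\mathcal S_{\mathbf r}(Z+E)-Z-\mathcal P_ZE\|_F\le C\|E\|_F^2/\sigma .$$

*Proof.* Each truncation at most doubles the distance to $Z$. Applying the matrix expansion three times proves the bound with a product of three orthogonal projectors in place of $\mathcal P_Z$. This product is the derivative of $\mathcal S_{\mathbf r}$ at $Z$. Near $Z$, the map $\mathcal S_{\mathbf r}$ takes values in the manifold and fixes it pointwise, so its derivative is a projection onto the tangent space. Having norm at most one, that projection is orthogonal. ∎

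*Proof of Theorem 8.* Put $X^\circ=u\otimes u\otimes\mathbf 1$, $\Delta_k=X_k-X^\circ$, and $h=\chi\circ(X^\star-X^\circ)$. Then $\|h\|_F\le1/\rho$ and
$$X_{k+1}=\mathcal S_{\mathbf r}(X^\circ-\xi\circ\Delta_k+h).$$
The entries of $\xi$ equal $\lambda$ on $\Omega$ and $-1$ elsewhere, and have variance $\lambda$.

Let $\mathcal F$ be the space of tensors supported on the fiber $(1,1,\cdot)$. With probability tending to one, the observed fraction of this fiber lies in $[\rho/2,2\rho]$. Let $F_k\in\mathcal F$ have the values $-L^2(-\xi)^k$ on it. For $k\ge1$, both $\|F_k\|_F$ and the distance from this fiber vector to the constant vectors are of order $L^2\lambda^k\sqrt N$. We show that $\Delta_k$ follows $F_k$.

*Step 1: the first iterate.* We claim that
$$\|\Delta_1-F_1\|_F\le C_0L\sqrt N.\tag{11}$$
Unfold along mode 1. Then $X^\circ=ut^T$ with $t=u\otimes\mathbf 1$, and the first input is $V=X^\circ+E+h$ with $E=\operatorname{diag}(u)\,\xi\operatorname{diag}(t)$.

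An $n\times m$ matrix $G$ with independent, centered, unit-variance subgaussian entries satisfies $\|GG^T-mI\|_{\rm op}\le C(\sqrt{nm}+n)$ with probability at least $1-2e^{-n}$ [16, Thm. 4.6.1]. Apply this separately to the columns where $t=1$ and where $t=L$. Also apply Chebyshev's inequality to $\|Et\|^2$. With probability tending to one,
$$\big\|EE^T-\lambda\|t\|^2\operatorname{diag}(u)^2\big\|_{\rm op}\le CL^2N^{3/2},\qquad\|E\|_{\rm op}\le CLN,\qquad\|Et\|\le CN^{3/2}.$$

Let $e$ be the first coordinate vector and $\tilde u=u+Et/\|t\|^2$, so that $\|\tilde u-u\|\le CN^{-1/2}$. In operator norm,
$$VV^T=\lambda\|t\|^2I+H+O(L^2N^{3/2}),\qquad H=\|t\|^2\big(\tilde u\tilde u^T+\lambda(L^2-1)ee^T\big).$$
If $\hat\Pi$ projects onto the two leading eigenvectors of $VV^T$, Weyl's inequality gives $\|(I-\hat\Pi)H\|_{\rm op}\le CL^2N^{3/2}$. Apply this matrix to the unit vectors of $\operatorname{span}(\tilde u,e)$ that are orthogonal to $e$ and to $\tilde u$, respectively. We obtain
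$$\|(I-\hat\Pi)\tilde u\|\le CL^2/N,\qquad\|(I-\hat\Pi)e\|\le CN^{-1/2}.$$
With $U=\operatorname{span}(e,\mathbf 1)$, both $\|(I-\hat\Pi)u\|$ and $\|\hat\Pi-\Pi_U\|_{\rm op}$ are therefore at most $CN^{-1/2}$. Since $\hat\Pi-\Pi_U$ has rank at most four,
$$\|\hat\Pi V-X^\circ-\Pi_UE\|_F\le CL\sqrt N .$$

In the orthonormal basis $e$, $(\mathbf 1-e)/\sqrt{N-1}$ of $U$, the tensor $\Pi_UE-F_1$ consists of two $N\times N$ matrices, with entries
$$L\,\xi(1,j,l)\mathbf 1_{j\ne1}\qquad\text{and}\qquad\frac{u_j}{\sqrt{N-1}}\sum_{i>1}\xi(i,j,l).$$
By the same random matrix bound, both have operator norm at most $CL\sqrt N$ with probability tending to one.

The input to the second truncation is thus within $CL\sqrt N$, in mode-2 operator norm, of the mrank-$\mathbf r$ tensor $X^\circ+F_1$. That truncation at most doubles this distance and leaves a difference of rank at most four. The third truncation at most doubles the Frobenius distance. This proves (11).

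*Step 2: the directions off the fiber.* Let $U'=\operatorname{span}(\mathbf 1,\xi(1,1,\cdot))$ and
$$\mathcal T=\mathbb R^N\otimes U\otimes U'+U\otimes\mathbb R^N\otimes U'+U\otimes U\otimes\mathbb R^N\ \supset\ \mathcal F .$$
Let $\mathcal Q$ and $\mathcal Q'$ project onto $\mathcal T$ and $\mathcal T\cap\mathcal F^\perp$. The projectors onto the three summands commute, so their sum dominates $\mathcal Q$. It follows that the diagonal entries of $\mathcal Q'$ are at most $C/N$, and they vanish on the fiber.

Conditionally on the fiber, $\mathcal Q'\operatorname{diag}(\xi)\mathcal Q'$ is a sum of independent centered matrices. Their norms and their total variance are at most $C/N$. The matrix Bernstein inequality [14] gives, with probability tending to one,
$$\|\mathcal Q'\operatorname{diag}(\xi)\mathcal Q'\|_{\rm op}\le C\sqrt{(\log N)/N}.\tag{12}$$

Now let $k\ge1$ and $Z=X^\circ+e\otimes e\otimes z$, where $\|e\otimes e\otimes z-F_k\|_F\le CL\lambda^k\sqrt N$. The modal subspaces of $Z$ are $U$, $U$, and $\operatorname{span}(\mathbf 1,z)$, and the last is within angle $C/L$ of $U'$. The tangent space at $Z$ lies in the analogue of $\mathcal T$ built from these three subspaces. In addition, the angles between $u$ and $e$, and between $\mathbf 1$ and $z$, are bounded below. Consequently,
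$$\|(I-\mathcal Q)\mathcal P_Z\|_{\rm op}\le C/L,\qquad\sigma_2(Z_{\langle p\rangle})\ge cL^2\sqrt N\quad(p=1,2,3).\tag{13}$$

*Step 3: the induction.* Write $\Delta_k=f_k+g_k$ with $f_k\in\mathcal F$ and $g_k\perp\mathcal F$. We prove, for a suitable $C_1$ and all $k\ge1$, that
$$\|g_k\|_F\le C_0L\sqrt N,\qquad\|(I-\mathcal Q)g_k\|_F\le C_1\sqrt N,\qquad\|f_k-F_k\|_F\le C_0L\sqrt N\sum_{j=0}^{k-1}\lambda^j.\tag{14}$$
Below, $C$ and $C'$ may depend on $C_0$ but not on $C_1$.

For $k=1$, the first and third bounds follow from (11). For the second, apply Lemma 14 to $Z=X^\circ+F_1$ with perturbation $X_1-Z$. Here $\mathcal S_{\mathbf r}(X_1)=X_1$ and $(I-\mathcal Q)\mathcal P_Z=0$, so $\|(I-\mathcal Q)g_1\|_F\le C'\sqrt N$.

Assume (14) at $k$. Put $Z=X^\circ-\xi\circ f_k$ and $G=-\xi\circ g_k+h$. Since $F_{k+1}=-\xi\circ F_k$, (13) applies to $Z$. Also $\|G\|_F\le CL\sqrt N$. After enlarging $C'$ if needed, Lemma 14 gives
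$$\Delta_{k+1}=-\xi\circ f_k+\mathcal P_ZG+R,\qquad\|R\|_F\le C'\sqrt N .$$
Set $C_1=C'+1$. Because $\xi\circ g_k$ vanishes on the fiber, (12) and (14) give $\|\mathcal QG\|_F\le C(C_1+1)\sqrt N$. By (13), $\|\mathcal P_ZG\|_F\le C(C_1+1)\sqrt N$ as well. For $L$ large enough, we conclude that
$$\|\mathcal P_ZG+R\|_F\le C_0L\sqrt N,$$
$$\|(I-\mathcal Q)(\mathcal P_ZG+R)\|_F\le\Big(\frac{C(C_1+1)}L+C'\Big)\sqrt N\le C_1\sqrt N .$$
These bounds imply (14) at $k+1$.

Finally, (14) gives $\|\Delta_k\|_F\ge(cL^2-CL)\lambda^k\sqrt N\ge2\lambda^k\sqrt N$ for large $L$. Since $\|X^\star-X^\circ\|_F\le1$, the theorem follows. ∎
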